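# Gibbs-Type and Poisson–Dirichlet Models on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite-dimensional distributions of a Gibbs-type sequence of index $\gamma<1$ are sums over partitions, with coefficients $V_{n,k}$. If the base measure has finitely many atoms, these sums can be probabilities even though some coefficients are negative. For $-1\le\gamma\le 1/2$ and every $d\ge2$, we determine all the real arrays $V$ that define an exchangeable sequence for every base measure on $d$ letters. They are characterized by $d-1$ Hausdorff moment conditions, and each is a unique mixture of explicit extreme arrays. This is a finite-alphabet counterpart of the Gnedin–Pitman theorem. For every other $\gamma<1$, the moment conditions are necessary but not sufficient. We also find, for all $\gamma<1$, the exact parameter range of the three-parameter Poisson–Dirichlet model on $d$ letters. Its number of components can be a non-integer $m$ precisely when $-1\le\gamma<0$ and $m>d-1$.

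*AMS (2000) subject classification.* Primary 60G09, 62F15; secondary 60G57, 26A48.
*Keywords and phrases.* Atomic base measure, complete monotonicity, Gibbs-type prior, moment problem, species sampling sequence.

## 1 Introduction

This paper concerns exchangeable sequences whose laws have the form

$$P\{X_1\in B_1,\dots,X_n\in B_n\}=\sum_{\pi}V_{n,q(\pi)}\prod_{j=1}^{q(\pi)}[1-\gamma]_{|\pi_j|-1}\;\alpha\Big(\bigcap_{i\in\pi_j}B_i\Big).\tag{1.1}$$

Here $\pi=\{\pi_1,\dots,\pi_{q(\pi)}\}$ runs over the partitions of $\{1,\dots,n\}$, $\alpha$ is a probability measure, $\gamma<1$, and $[x]_n=x(x+1)\cdots(x+n-1)$. With nonnegative coefficients, these are the sequences directed by *Gibbs-type priors*; see De Blasi et al. (2015).

For diffuse $\alpha$ the partition is observable, so the coefficients must be nonnegative. Gnedin and Pitman (2006) classified all such arrays. Up to limiting cases, they are mixtures of finite symmetric Dirichlet models if $\gamma<0$, of Dirichlet processes if $\gamma=0$, and of conditioned normalized stable measures if $\gamma>0$. See also Pitman (2003).

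Sangalli (2006) computed the laws of the observations for conditioned normalized random measures when $\alpha$ may have atoms. Her leading example, the Poisson–Dirichlet model with three parameters $(\alpha,\gamma,\beta)$, is (1.1) with

$$V_{n,k}=\frac{(\beta+\gamma)(\beta+2\gamma)\cdots(\beta+(k-1)\gamma)}{[\beta+1]_{n-1}},\qquad \beta>-1.\tag{1.2}$$

Base measures with atoms were studied further by Canale, Lijoi, Nipoti and Prünster (2017) and by Bassetti and Ladelli (2019). All these works start from a random partition, and hence from nonnegative coefficients.

On a finite alphabet, however, the partition is not observed, and only the sum (1.1) has to be nonnegative. The Gnedin–Pitman theorem therefore does not say which models of this form exist. We address that question. We ask that (1.1) be valid for every $\alpha$ on $d$ letters, as is needed when $\alpha$ is estimated or is itself random, for instance in hierarchical models on a finite vocabulary (Teh, 2006).

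For $-1\le\gamma\le1/2$ the answer is complete. An array is valid if and only if its first $d-1$ columns, suitably normalized, are moment sequences on $[0,1]$ (Theorem 4.1). The valid arrays form a simplex, with a continuum of extreme points that come from no species sampling model (Theorem 4.2). For $\gamma<-1$ and for $1/2<\gamma<1$ we prove that this criterion is not sufficient, and we leave the classification of general arrays open. For the family (1.2) we settle all $\gamma<1$, for each single $\alpha$ with finite support (Theorem 5.1).

Two classical results served as models. Schoenberg (1938) showed that radial positive definite functions in a fixed dimension form a larger class than the Gaussian mixtures, which work in all dimensions. Gindikin (1975) showed that the shape parameter of a Wishart law ranges over finitely many points and a half-line; see Scott and Sokal (2014) for related complete monotonicity problems. Our main tool is a complete monotonicity property of power means. We derive it by showing that the differential equation of Lagrange inversion preserves a cone of moment sequences.

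Section 2 fixes the notation. Section 3 contains the analytic results, and Section 4 the classification. Section 5 treats the Poisson–Dirichlet model. The proofs are collected in the Appendix.

## 2 Preliminaries

Throughout, $\gamma<1$ and $\kappa:=1-\gamma$. A *Gibbs array* of index $\gamma$ is a family of real numbers $V=(V_{n,k})_{1\le k\le n}$, of arbitrary sign, such that

$$V_{1,1}=1,\qquad V_{n,k}=(n-\gamma k)V_{n+1,k}+V_{n+1,k+1}.\tag{2.1}$$

The array (1.2) is an example. Any first column with $V_{1,1}=1$ extends to a unique Gibbs array. By the usual addition rule for partitions, (2.1) makes the signed measures (1.1) consistent. They are symmetric and have total mass one, so only their positivity is in question.

Let $\alpha$ have masses $a_1,\dots,a_d>0$ on the letters $1,\dots,d$. Formula (1.1) assigns to a word with letter counts $\boldsymbol n=(n_1,\dots,n_d)$ and length $n$ the value

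$$p_\alpha(\boldsymbol n)=\sum_{k_1,\dots,k_d}V_{n,k_1+\dots+k_d}\prod_{i=1}^dS(n_i,k_i)\,a_i^{k_i}.\tag{2.2}$$

Here $S(n,k):=\mathrm B_{n,k}([\kappa]_0,[\kappa]_1,\dots)$ is a partial exponential Bell polynomial, with $S(0,0)=1$ and $S(n,0)=0$ for $n\ge1$.

We call $V$ *$d$-admissible* if $p_\alpha(\boldsymbol n)\ge0$ for all $\boldsymbol n$ and all $\alpha$ on $d$ letters. In that case de Finetti's theorem gives, for each $\alpha$, a random probability vector $\tau$ with $p_\alpha(\boldsymbol n)=E\prod_i\tau_i^{n_i}$. The predictive probabilities are ratios of the sums (2.2).

Define the *normalized columns* of $V$ by

$$v^{(k)}_j:=[k\kappa]_j\,V_{k+j,k},\qquad j\ge0 .$$

Then the recursion in (2.1) reads

$$v^{(k)}_j-v^{(k)}_{j+1}=\frac{[k\kappa]_j}{[k\kappa+\kappa]_j}\,v^{(k+1)}_j.\tag{2.3}$$

For the array (1.2),

$$v^{(k)}_j=V_{k,k}\,\frac{[k\kappa]_j}{[k\kappa+b]_j},\qquad b:=\beta+k\gamma .\tag{2.4}$$

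If $b>0$, the last ratio is the $j$-th moment of the beta$(k\kappa,b)$ law.

For $x\in(0,\infty)^d$, consider the power mean

$$R_\alpha(x):=\Big(\sum_i a_ix_i^\gamma\Big)^{1/\gamma},$$

read as $\prod_i x_i^{a_i}$ when $\gamma=0$. We have $R_\alpha^{-\beta}=f(\sum_ia_ig(x_i))$, where $f(y)=(1-\gamma y)^{-\beta/\gamma}$ and $g(x)=(1-x^\gamma)/\gamma$, with the obvious limits at $\gamma=0$. Moreover, $f^{(k)}(0)=\prod_{i=0}^{k-1}(\beta+i\gamma)$ and $(-1)^jg^{(j)}(1)=[\kappa]_{j-1}$. Hence the Faà di Bruno formula gives, for the array (1.2),

$$(-\partial)^{\boldsymbol n}R_\alpha^{-\beta}(1,\dots,1)=[\beta]_n\,p_\alpha(\boldsymbol n).\tag{2.5}$$

This is the formal version of the known transform identity for Poisson–Dirichlet means; see Pitman (2018, Section 5.7).

A function $F$ on $(0,\infty)^d$ is *completely monotone* (CM) if $(-\partial)^{\boldsymbol n}F\ge0$ for all $\boldsymbol n$. Equivalently, $F$ is the Laplace transform of a positive measure on $[0,\infty)^d$. Products of CM functions are CM, and so are their mixtures and pointwise limits, when finite. See Berg, Christensen and Ressel (1984).

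## 3 Complete Monotonicity of Power Means

In this section $-1\le\gamma\le1/2$, that is, $1/2\le\kappa\le2$. Call a formal power series

$$N(\zeta)=\sum_{n\ge0}c_nm_n\zeta^{n+1},\qquad c_n:=\frac{[\kappa]_n}{(n+1)!},$$

*$\kappa$-positive* if $(m_n)$ is the moment sequence of a finite positive measure $\sigma$ on $[0,\infty)$. Formally, this means that $N'(\zeta)=\int(1-x\zeta)^{-\kappa}\sigma(dx)$.

LEMMA 3.1. *Let $1/2\le\kappa\le2$, let $N$ be $\kappa$-positive, and let $\eta\ge0$ satisfy $\eta m_0<1$. Then the series $N_\eta$ without constant term defined by*

$$N_\eta(\zeta)=N\big(\zeta+\eta N_\eta(\zeta)\big)$$

*is $\kappa$-positive.*

Let $\mathcal S_\kappa$ be the class of finite functions on $(0,\infty)$ of the form

$$z\mapsto\delta+\int_{[0,\infty)}(z+v)^{-\kappa}\,w(dv),\qquad\delta\ge0,\quad w\ge0 .$$

The Laplace exponent $\psi$ of a subordinator has $\psi'\in\mathcal S_\kappa$ exactly when its Lévy density is $r^{-1-\gamma}$ times a CM function of $r$. For $\gamma>0$, such densities are the tempered stable ones of Rosiński (2007).

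PROPOSITION 3.1. *Let $1/2\le\kappa\le2$, and let $\psi$ be the Laplace exponent of a subordinator with drift $\delta$, with $\psi(0)=0$ and $\psi'\in\mathcal S_\kappa$. For $t>\delta$ and $z>0$, let $\Phi_t(z)$ be the positive root $\theta$ of $t\theta-\psi(\theta)=z$. Then $\Phi_t'\in\mathcal S_\kappa$. Moreover, the function*

$$(x,y)\mapsto y^{-\kappa}e^{-y\psi(x/y)}$$

*is CM on $(0,\infty)^2$.*

The first assertion says that the class is preserved on passing to first passage times. For CM Lévy densities ($\kappa=2$) and for the Thorin class ($\kappa=1$), preservation results of this kind are in Burridge, Kuznetsov, Kwaśnicki and Kyprianou (2014). Like them, we use Kendall's identity.

PROPOSITION 3.2. *Let $-1\le\gamma\le1/2$, and let $\alpha$ be a probability on $k+1$ letters. Then*

$$(x_1\cdots x_k)^{-\kappa}\exp\{-R_\alpha(x_1,\dots,x_{k+1})\}$$

*is CM on $(0,\infty)^{k+1}$.*

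For two variables, the cases $\gamma=-1$ and $\gamma=1/2$ can also be obtained from Gaussian and inverse Gaussian integrals. The case $\gamma=0$ can be obtained from the representation of stable laws in Kanter (1975).

## 4 Admissible Laws for the Observations

Consider the following condition on a Gibbs array.

$(H_d)$ For $k=1,\dots,d-1$, there is a finite positive measure $\lambda_k$ on $[0,1]$ such that

$$[k\kappa]_j\,V_{k+j,k}=\int u^j\,\lambda_k(du),\qquad j\ge0 .$$

THEOREM 4.1. *Let $d\ge2$ and $\gamma<1$.*

(i) *Every $d$-admissible Gibbs array satisfies $(H_d)$.*

(ii) *If $-1\le\gamma\le1/2$, every Gibbs array satisfying $(H_d)$ is $d$-admissible.*

(iii) *If $\gamma<-1$ or $\gamma>1/2$, some Gibbs array satisfies $(H_d)$ and is not $d$-admissible.*

We now describe the solutions of $(H_d)$. Let $Y_k$ have the beta$(k\kappa,\kappa)$ law. For a positive measure $\lambda$ on $[0,1]$, define a possibly infinite measure $\mathsf T_k\lambda$ on $[0,1)$ by

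$$\int f\,d(\mathsf T_k\lambda):=\int E\Big[\frac{f(uY_k)}{1-uY_k}\Big]\lambda(du).$$

The moments of two finite measures $\lambda_k,\lambda_{k+1}$ satisfy (2.3) if and only if

$$\lambda_k=\lambda_k\{1\}\,\delta_1+\mathsf T_k\lambda_{k+1}.\tag{4.1}$$

For $0\le u<1$, the measure $\mathsf T_1\cdots\mathsf T_{d-2}\,\delta_u$ is carried by $[0,u]$ and has a finite mass $c(u)\ge1$. When $d=2$ it is just $\delta_u$. Let $V^u$ be the Gibbs array whose first normalized column consists of the moments of this measure, divided by $c(u)$. By (4.1), for any $\gamma<1$, the array $V^u$ satisfies $(H_d)$ with $\lambda_{d-1}=\delta_u/c(u)$.

Let $W^m$ be the array (1.2) with $\beta=-m\gamma$. Thus $W^1$ gives $X_1=X_2=\cdots$. For $\gamma<0$ and a positive integer $m$, the array $W^m$ gives the model with $m$ components and symmetric Dirichlet weights.

THEOREM 4.2. *Let $d\ge2$ and $-1\le\gamma\le1/2$. Put $I=\{1,\dots,d-1\}$ if $\gamma<0$, and $I=\{1\}$ if $\gamma\ge0$. A Gibbs array is $d$-admissible if and only if*

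$$V=\sum_{m\in I}w_mW^m+\int_{[0,1)}V^u\,w(du),$$

*where the weights $w_m$ and the measure $w$ are nonnegative and have total mass one. The representation is unique.*

For $0<u<1$, the array $V^u$ is not $(d+1)$-admissible, since a measure $\mathsf T_{d-1}\lambda$ has no atom in $(0,1)$. Thus, in this range of $\gamma$, the classes of $d$-admissible arrays decrease strictly with $d$. By Theorem 4.1(i), their intersection is the Gnedin–Pitman class of nonnegative arrays.

In particular, each such $V^u$ has a negative entry. No species sampling model, of Gibbs type or not, can then produce its laws for all $\alpha$. Indeed, the coefficient of $a_1^k$ in $p_\alpha(n,0,\dots,0)$ is $V_{n,k}S(n,k)$. In a species sampling model, this coefficient is the probability that the latent partition of $\{1,\dots,n\}$ has $k$ blocks.

As an example, take $d=2$. For a nonnegative array, $\lambda_1$ is the structural distribution, that is, the law of the frequency of the first species (Pitman, 2003). On two letters, with $-1\le\gamma\le1/2$, every probability on $[0,1]$ can serve as $\lambda_1$. The extreme array $V^u$ has

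$$V_{n,1}=\frac{u^{n-1}}{[\kappa]_{n-1}},\qquad V_{2,2}=1-u,\qquad V_{3,3}=(1-u)(1-2u).$$

For $u>1/2$, the formal probability of three distinct species is negative. Nevertheless, (2.2) defines a prior for $\tau_1$, with mean $a_1$ and variance $ua_1a_2$. At the endpoint $\gamma=1/2$, the first four moments show that this prior is carried by the roots $t$ of $(1-u)(t-a_1)^2=ut(1-t)$.

## 5 A Special Case

We return to the three-parameter Poisson–Dirichlet model. When $\gamma<0$, write $m:=\beta/|\gamma|$. For integer $m$, this is the number of components.

THEOREM 5.1. *Let $\gamma<1$ and $\beta>-1$, and let $\alpha$ be supported on exactly $d$ points, $2\le d<\infty$. Formulas (1.1) and (1.2) define an exchangeable sequence if and only if one of the following holds:*

(a) $0\le\gamma<1$ *and* $\beta\ge-\gamma$;

(b) $\gamma<0$ *and* $m\in\{1,2,\dots\}$;

(c) $-1\le\gamma<0$ *and* $m>d-1$.

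Cases (a) and (b) form the classical range of Pitman (1995, 2003), including its degenerate boundary. For $-1\le\gamma<0$, the possible values of $m$ are therefore

$$\{1,2,\dots,d-1\}\cup(d-1,\infty).$$

This set has the same shape as Gindikin's. Its non-integer part disappears as soon as $\gamma<-1$.

At $\gamma=-1$, the priors in (c) can be written in terms of a planar random walk.

COROLLARY 5.1. *Let $\gamma=-1$ and $m>d-1$, and let $D_1,\dots,D_d$ be independent and uniform on the unit disc of $\mathbb C$. Let $J$ be a set of $j\ge1$ letters. On the open face of the simplex spanned by $J$, the vector $\tau$ has density*

$$\frac{\Gamma(m)\Gamma(m+1)}{\Gamma(m-j+1)^2}\,\Big(\prod_{i\in J}a_i\Big)\,E\Big|\sum_{i\in J}\sqrt{a_it_i}\,D_i\Big|^{2(m-j)}$$

*at the point $(t_i)_{i\in J}$, with respect to Lebesgue measure in $j-1$ of the coordinates. For $j=1$, this is the mass of the vertex.*

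## Appendix

By a *Stieltjes sequence* we mean the moment sequence of a finite positive measure on $[0,\infty)$. Termwise products of Stieltjes sequences are Stieltjes sequences. So is $[a]_n/[c]_n$ for $0<a\le c$.

PROOF OF LEMMA 3.1. The series $\omega=\zeta+\eta N_\eta$ is the compositional inverse of $\omega\mapsto\omega-\eta N(\omega)$. Its coefficients are smooth in $\eta$ while $\eta m_0<1$, and implicit differentiation gives

$$\partial_\eta N_\eta=N_\eta\,\partial_\zeta N_\eta .$$

Writing $N_\eta=\sum_nc_nm_n(\eta)\zeta^{n+1}$, we obtain the triangular system

$$\frac{dm_n}{d\eta}=G_n(m):=\frac{n+2}{2c_n}\sum_{i+j=n}c_ic_jm_im_j .\tag{A.1}$$

For $x,y\ge0$, define a linear functional $\Lambda=\Lambda_{x,y}$ on polynomials in $z$ by

$$\Lambda(z^n):=\frac{n+2}{2c_n}\sum_{i+j=n}c_ic_jx^iy^j .$$

The main step is the following claim:

$$\varphi\ge0\text{ on }[0,\infty),\quad\varphi(x)=\varphi(y)=0\quad\Longrightarrow\quad\Lambda_{x,y}(\varphi)\ge0.\tag{A.2}$$

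Put $s:=\kappa-1\in[-1/2,1]$. By continuity in $s$, we may assume $s\ne0$. By symmetry, we may assume $x\le y$.

*The case $x=0$.* Here $\Lambda(\varphi)=\varphi(y)+y\varphi'(y)/2$. This vanishes, because a positive zero of $\varphi$ is a multiple zero.

For the remaining cases, put $\Sigma=x+y$ and $\Pi=xy>0$. Define $A_n$ and $\ell_n$ by

$$F(\zeta):=(1-x\zeta)^{-s}(1-y\zeta)^{-s}=\sum_nA_n\frac{\zeta^n}{n!},\qquad\ell_n:=\frac{A_n}{[s]_n}.$$

Since $c_n=[s]_{n+1}/(s\,(n+1)!)$, multiplication of the two binomial series gives

$$\Pi\,\Lambda(z^n)=\frac{n+1+s}{2s}\big(\ell_{n+2}-x^{n+2}-y^{n+2}\big).\tag{A.3}$$

*The case $x=y>0$.* By scaling, take $x=1$. Then $A_n=[2s]_n$, and (A.3) becomes

$$\Lambda(z^n)=\frac{2s+1}{s}\,\frac{[2s+2]_n}{[s+1]_n}-\frac{n+1+s}{s}.$$

Taking second differences in $n$,

$$\Lambda\big(z^n(z-1)^2\big)=\frac{2s+1}{s+2}\,\frac{[2s+2]_n}{[s+3]_n}.$$

This is a Stieltjes sequence, because $-1/2\le s\le1$. Since $\varphi=(z-1)^2\chi$ with $\chi\ge0$ on $[0,\infty)$, (A.2) follows.

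*The case $0<x<y$.* Put $q=(z-x)(z-y)$. Now $\varphi=q^2\chi$ with $\chi\ge0$ on $[0,\infty)$. It therefore suffices to show that $\Lambda(z^nq^2)$ is a Stieltjes sequence.

The equation $(1-\Sigma\zeta+\Pi\zeta^2)F'=s(\Sigma-2\Pi\zeta)F$ gives

$$A_{n+1}=(n+s)\Sigma A_n-n(n-1+2s)\Pi A_{n-1}.$$

In terms of the linear functional $L(z^j):=\ell_j$, this says that

$$L(z^jq)=\ell_{j+2}-\Sigma\ell_{j+1}+\Pi\ell_j=\frac{s(s-1)\Pi}{(j+s)(j+s+1)}\,\ell_j.\tag{A.4}$$

Let $f$ be a polynomial divisible by $q^2$. The last two terms of (A.3) contribute nothing to $\Lambda(f)$, so that

$$2s\Pi\,\Lambda(f)=L\big(z^3f'+(1+s)z^2f\big).$$

Take $f=z^nq^2$ and put $r=n+2+s$. The argument of $L$ is then

$$q\,\big[(r+3)z^{n+4}-(r+1)\Sigma z^{n+3}+(r-1)\Pi z^{n+2}\big].$$

Applying (A.4) to each of the three terms, we get

$$\Lambda(z^nq^2)=\frac{s-1}{2}\left[\frac{\ell_{n+4}-\Sigma\ell_{n+3}}{r+2}+\frac{(r-1)\Pi\ell_{n+2}}{r(r+1)}\right].$$

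By (A.4) with $j=n+2$, the bracket equals $\Pi\ell_{n+2}(s^2-s-2)/[r]_3$. Therefore

$$\Lambda(z^nq^2)=\frac{(1-s)(2-s)(1+s)}{2}\;\Pi\;\frac{A_{n+2}}{[s]_{n+5}}.$$

The factor in front is nonnegative. It remains to show that $A_{n+2}/[s]_{n+5}$ is a Stieltjes sequence.

Suppose $0<s\le1$. Then $A_n=[2s]_nE\,U^n$, where $U=xY+y(1-Y)$ and $Y$ is beta$(s,s)$. So $A_{n+2}/[s]_{n+5}$ is a positive multiple of

$$\frac{[2s+2]_n}{[s+5]_n}\,E\,U^{n+2},$$

which is a Stieltjes sequence.

Suppose $-1/2\le s<0$. The function $F$ is holomorphic off $[1/y,\infty)$ and is $O(|\zeta|)$ at infinity. On the upper side of the cut its argument is $\pi s$ or $2\pi s$, so its imaginary part is nonpositive. Cauchy's formula gives

$$-\frac{A_{n+2}}{(n+2)!}=\frac1\pi\int_{1/y}^\infty\big(-\operatorname{Im}F(t+i0)\big)\,t^{-n-3}\,dt,$$

which is a Stieltjes sequence. Multiplying it by $2[3]_n/(|[s]_5|\,[s+5]_n)$, and noting that $[s]_5<0$, we obtain $A_{n+2}/[s]_{n+5}$. This proves (A.2).

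*Invariance of the moment cone.* We use the theorem of Nagumo (1942) in the following form. Let $C$ be a closed convex cone in a Euclidean space, and let $G$ be a locally Lipschitz vector field. Suppose that $\langle\varphi,G(m)\rangle\ge0$ whenever $m\in C$, $\varphi$ is in the dual cone, and $\langle\varphi,m\rangle=0$. Then solutions of $m'=G(m)$ starting in $C$ stay in $C$ as long as they exist.

Fix $K\ge1$. Let $C\subset\mathbb R^{K+1}$ be the convex cone generated by the compact curve

$$(1,x,\dots,x^K)/(1+x^K),\qquad 0\le x\le\infty .$$

The curve lies in the hyperplane $m_0+m_K=1$, so $C$ is closed. The dual cone consists of the polynomials $\varphi=\sum_{n\le K}\varphi_nz^n$ that are nonnegative on $[0,\infty)$.

A point $m\in C$ is the moment vector of a finite measure $\sigma$ on $[0,\infty)$, with some $e\ge0$ added to its last coordinate. If $\langle\varphi,m\rangle=0$, then $\varphi$ vanishes on the support of $\sigma$, and $\varphi_Ke=0$. Among $G_0,\dots,G_K$, only $G_K$ depends on $e$. Hence, by (A.2),

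$$\langle\varphi,G(m)\rangle=\iint\Lambda_{x,y}(\varphi)\,\sigma(dx)\,\sigma(dy)\ge0 .$$

Thus (A.1) preserves $C$ for every $K$. So $(m_n(\eta))$ defines a functional that is nonnegative on all polynomials nonnegative on $[0,\infty)$. By Stieltjes' theorem, it is a Stieltjes sequence. □

PROOF OF PROPOSITION 3.1. Let $Z$ be the subordinator. If it is a pure drift, there is nothing to prove. Otherwise, $\xi_y=ty-Z_y$ is a spectrally negative Lévy process. Let $T_c$ be its first passage time above $c>0$. We use two standard facts (Bertoin, 1996, Chapter VII):

$$E\,e^{-zT_c}=e^{-c\Phi_t(z)},\qquad c\,P\{\xi_y\in dc\}\,dy=y\,P\{T_c\in dy\}\,dc .\tag{A.5}$$

The first shows that $\Phi_t$ extends holomorphically to $\operatorname{Re}z>0$. The second is Kendall's identity.

Fix $t>\delta$, and put $\theta=\Phi_t(1)$ and $\eta=1/t$. By convexity, $\psi'(\theta)<t$. Since $\psi'\in\mathcal S_\kappa$, the Taylor series of

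$$N(\omega):=\psi(\theta)-\psi(\theta-\omega)$$

is $\kappa$-positive, with $m_0=\psi'(\theta)$. The function $\omega(\zeta)=\theta-\Phi_t(1-t\zeta)$ solves $\omega-\eta N(\omega)=\zeta$. Therefore

$$\Phi_t'(1-t\zeta)=\eta+\eta^2N_\eta'(\zeta).$$

By Lemma 3.1, the Taylor coefficients of $\Phi_t'(1-\zeta)$ are $([\kappa]_n/n!)\int x^n\sigma(dx)$, for some finite positive measure $\sigma$ on $[0,\infty)$. The radius of convergence is at least one, so $\sigma$ is carried by $[0,1]$. By analytic continuation,

$$\Phi_t'(z)=\int_{[0,1]}(1-x+xz)^{-\kappa}\,\sigma(dx),\qquad z>0.$$

Thus $\Phi_t'\in\mathcal S_\kappa$.

It follows that

$$-\Phi_t''(z)=\int_0^\infty e^{-zy}\,y^\kappa h_t(y)\,dy$$

for a CM function $h_t$. By the continuity theorem for Laplace transforms and the monotonicity of $h_t$, the value $h_t(y)$ is continuous in $t$.

From (A.5), for $c>0$,

$$\int_0^\infty e^{-zy}P\{\xi_y\in dc\}\,dy=\Phi_t'(z)e^{-c\Phi_t(z)}\,dc .$$

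Integration in $c$ gives

$$\int_0^\infty e^{-zy}P\{Z_y<ty\}\,dy=\partial_z\log\Phi_t(z).$$

The equation defining $\Phi_t$ gives $\partial_t\log\Phi_t=-\Phi_t'$. Hence, for $\delta<t_1<t_2$,

$$\int_0^\infty e^{-zy}P\{t_1\le Z_y/y<t_2\}\,dy=-\int_{t_1}^{t_2}\Phi_t''(z)\,dt .$$

Invert the Laplace transforms for rational $t_1,t_2$. For almost every $y$, the law of $Z_y/y$ then has density $t\mapsto y^\kappa h_t(y)$ on $(\delta,\infty)$. Its remaining mass is $e^{-\nu y}$, at the point $\delta$, where $\nu\le\infty$ is the total mass of the Lévy measure. Thus, for almost every $y$ and all $x>0$,

$$y^{-\kappa}e^{-y\psi(x/y)}=y^{-\kappa}e^{-\nu y-\delta x}+\int_\delta^\infty e^{-xt}h_t(y)\,dt .$$

Since $h_t$ decreases, dominated convergence extends this to every $y>0$. The right side is a mixture of CM functions of $(x,y)$. □

PROOF OF PROPOSITION 3.2. The case $\gamma=0$ follows by a pointwise limit, so let $\gamma\neq0$. After rescaling the variables, we may replace all the weights $a_i$ by one.

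First take two variables. Put $\psi(z)=(1+z^\gamma)^{1/\gamma}$, so that

$$y\psi(x/y)=(x^\gamma+y^\gamma)^{1/\gamma},\qquad H(x,y):=y^{-\kappa}\psi'(x/y)=(x^{-\gamma}+y^{-\gamma})^{\kappa/\gamma}.$$

It suffices to prove that $H$ is CM. Indeed, $H$ is homogeneous of degree $-\kappa$. Writing its representing measure in polar coordinates then gives

$$\psi'(z)=H(z,1)=\int_{[0,1]}(1-v+vz)^{-\kappa}\,\sigma(dv)$$

with $\sigma$ positive, so $\psi'\in\mathcal S_\kappa$. Apply Proposition 3.1 to $\psi-\psi(0+)$, and multiply by the CM function $e^{-y\psi(0+)}$. By homogeneity, we conclude that

$$y^{-\kappa}\exp\{-r(x^\gamma+y^\gamma)^{1/\gamma}\}\quad\text{is CM for every }r\ge0.\tag{A.6}$$

If $-1\le\gamma<0$, then $H$ is a negative power of $x^{|\gamma|}+y^{|\gamma|}$. It is therefore a mixture of the CM functions $\exp\{-r(x^{|\gamma|}+y^{|\gamma|})\}$. So (A.6) holds in this range.

If $0<\gamma\le1/2$, put $\tilde R=(x^{-\gamma}+y^{-\gamma})^{-1/\gamma}$. Then

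$$-\partial_yH=\kappa\,y^{-1-\gamma}\,\tilde R^{-(1-2\gamma)} .$$

Since $1-2\gamma\ge0$, the right side is a mixture of the functions $y^{-1-\gamma}e^{-r\tilde R}$, $r\ge0$. These are CM by (A.6) at the index $-\gamma$. By symmetry, $-\partial_xH$ is CM as well. As $H>0$, it follows that $H$ is CM.

For $k\ge2$, we argue by induction. Put $R=(x_2^\gamma+\dots+x_{k+1}^\gamma)^{1/\gamma}$. By (A.6), there is a positive measure $M$ such that

$$x_1^{-\kappa}\exp\{-(x_1^\gamma+R^\gamma)^{1/\gamma}\}=\int e^{-tx_1-rR}\,M(dt,dr).$$

Multiply by $(x_2\cdots x_k)^{-\kappa}$. Each integrand is then CM, by the induction hypothesis and homogeneity. □

PROOF OF THEOREM 4.1. (i) Fix $k\le d-1$. Choose $\alpha$ with $a_1=\dots=a_k=\varepsilon$, and let $\tau$ be its directing vector. The numbers

$$\varepsilon^{-k}E\big[\tau_1\cdots\tau_k\,(\tau_1+\dots+\tau_k)^j\big],\qquad j\ge0,$$

are the moments of a finite positive measure on $[0,1]$. By (2.2), as $\varepsilon\to0$ they converge to

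$$V_{k+j,k}\sum_{j_1+\dots+j_k=j}\binom{j}{j_1,\dots,j_k}\prod_{i=1}^k[\kappa]_{j_i}=[k\kappa]_j\,V_{k+j,k}.$$

Weak compactness of bounded sets of measures on $[0,1]$ gives $\lambda_k$.

(ii) We begin with an identity that holds for every $\gamma<1$. Let $\alpha$ be a probability on $k+1$ letters, and let $n_1,\dots,n_k\ge1$ and $n_{k+1}\ge0$. Only the columns of $V$ with index at least $k$ occur in (2.2). By (2.3), their entries are finite linear combinations of the $v_j^{(k)}$. So there is a polynomial $\mathcal P(u)=\sum_j\mathcal P_ju^j$, not depending on $V$, such that

$$p_\alpha(\boldsymbol n)=\sum_j\mathcal P_j\,v_j^{(k)}\tag{A.7}$$

for every Gibbs array of index $\gamma$.

We identify $\mathcal P$ by testing (A.7) on the array (1.2), with $\beta$ large. Put $b=\beta+k\gamma$ and $\boldsymbol n'=(n_1-1,\dots,n_k-1,n_{k+1})$. Differentiation gives

$$(-1)^k\partial_1\cdots\partial_kR_\alpha^{-\beta}=[\beta]_k\,V_{k,k}\;a_1\cdots a_k\,(x_1\cdots x_k)^{-\kappa}R_\alpha^{-b}.$$

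Define the polynomial

$$Q(b):=(-\partial)^{\boldsymbol n'}\big[(x_1\cdots x_k)^{-\kappa}R_\alpha^{-b}\big](1,\dots,1).$$

Since $\beta+k=b+k\kappa$, formula (2.5) yields

$$p_\alpha(\boldsymbol n)=\frac{V_{k,k}\,a_1\cdots a_k\,Q(b)}{[b+k\kappa]_{n-k}}.$$

Comparing with (2.4) and (A.7), we obtain, for all large $b$,

$$\int_0^1\mathcal P(u)\,u^{k\kappa-1}(1-u)^{b-1}du=a_1\cdots a_k\,\frac{\Gamma(k\kappa)\,\Gamma(b)}{\Gamma(b+k\kappa+n-k)}\,Q(b).\tag{A.8}$$

Now let $-1\le\gamma\le1/2$. By Proposition 3.2,

$$(x_1\cdots x_k)^{-\kappa}e^{-R_\alpha(x)}=\int e^{-\langle x,t\rangle}M(dt)$$

for a positive measure $M$, which has no mass at the origin. Replace $x$ by $rx$, multiply by $r^{b+k\kappa-1}$ and integrate over $r>0$. This gives

$$\Gamma(b)\,(x_1\cdots x_k)^{-\kappa}R_\alpha^{-b}=\Gamma(b+k\kappa)\int\langle x,t\rangle^{-b-k\kappa}M(dt).$$

Differentiate at $x=(1,\dots,1)$, and write $|t|=\sum_it_i$. The right side of (A.8) becomes

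$$a_1\cdots a_k\,\Gamma(k\kappa)\int\prod_i\Big(\frac{t_i}{|t|}\Big)^{n_i'}\,|t|^{-k\kappa}\,|t|^{-b}\,M(dt).$$

As a function of $b$, this is the Mellin transform of a positive measure in the variable $1/|t|$. The left side of (A.8) is the Mellin transform of a signed measure in the variable $1-u$. Both converge absolutely on a half-line, so the two measures coincide. Hence $\mathcal P\ge0$ on $[0,1]$.

Finally, let $V$ satisfy $(H_d)$, and take a word on $d$ letters in which exactly $l$ letters occur. Set $k=\min(l,d-1)$. If $l<d$, merge the absent letters into one, which does not change (2.2). After relabelling, we are in the situation above, and

$$p_\alpha(\boldsymbol n)=\int\mathcal P\,d\lambda_k\ge0 .$$

(iii) Let $\gamma<-1$, and take the array (1.2) with $\beta=m|\gamma|$, for a non-integer $m>d-1$. It satisfies $(H_d)$ by (2.4). It is not $d$-admissible by the necessity part of Theorem 5.1, whose proof below does not use the present theorem.

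Let $1/2<\gamma<1$. Take $k=d-1$ and $\boldsymbol n=(2,1,\dots,1,2)$. Both sides of (A.8) continue meromorphically in $b$. Since $Q(0)=0$, there is no pole at $b=0$, and so $\mathcal P(1)=0$. Comparing the residues at $b=-1$, we find that $-\mathcal P'(1)$ is a positive multiple of

$$-Q(-1)=a_d\,\partial_1\partial_d\big[(x_1x_d)^{-\kappa}R_\alpha^{\kappa}\big](1,\dots,1)=a_d\,\kappa\,\big[\kappa(1-a_1)(1-a_d)-\gamma a_1a_d\big].$$

As $\kappa<\gamma$, this is negative when $a_1$ and $a_d$ are close enough to $1/2$. For such an $\alpha$, we have $\mathcal P(u)<0$ when $u$ is slightly less than one. The array $V^u$ satisfies $(H_d)$, but it has $p_\alpha(\boldsymbol n)=\mathcal P(u)/c(u)<0$. □

PROOF OF THEOREM 4.2. The arrays $W^m$, $m\in I$, are nonnegative, and the arrays $V^u$ are $d$-admissible by Theorem 4.1(ii). Each entry of $V^u$ is a fixed linear combination of moments of a probability on $[0,1]$, so it is bounded in $u$. The stated mixtures are therefore well defined and $d$-admissible.

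Conversely, let $V$ be $d$-admissible. By Theorem 4.1(i) and iteration of (4.1),

$$\lambda_1=\sum_{m=1}^{d-1}\lambda_m\{1\}\,\mathsf T_1\cdots\mathsf T_{m-1}\delta_1+\int_{[0,1)}\mathsf T_1\cdots\mathsf T_{d-2}\,\delta_u\;\lambda_{d-1}(du).\tag{A.9}$$

Suppose $\gamma\ge0$. Then $\kappa\le1$, and $\mathsf T_k\delta_1$ has infinite mass for every $k$. The operators $\mathsf T_k$ do not decrease mass, so $\lambda_m\{1\}=0$ for $m\ge2$. Hence, for either sign of $\gamma$, the sum in (A.9) runs over $I$ only.

Let $m\in I$. By (2.4), the $k$-th column measure of $W^m$ is a multiple of a beta law for $k<m$, a positive multiple of $\delta_1$ for $k=m$, and zero for $k>m$. By (4.1), its first column measure is thus a positive multiple of $\mathsf T_1\cdots\mathsf T_{m-1}\delta_1$.

So (A.9) expresses $\lambda_1$ as a mixture of the first column measures of the arrays $W^m$ and $V^u$. The weights have total mass one, because all these measures are probabilities. The first column determines the array linearly, and the representation follows.

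In any such representation, the column measures add. The restriction of $\lambda_{d-1}$ to $[0,1)$ is then $w(du)/c(u)$, and $\lambda_m\{1\}=w_mW^m_{m,m}$ with $W^m_{m,m}>0$. Moments determine measures on $[0,1]$, so the representation is unique. □

PROOF OF THEOREM 5.1. *Necessity.* A word consisting of $l\le d$ distinct letters has value $V_{l,l}$ times the product of their masses. Hence $V_{l,l}\ge0$ for $l\le d$. The case $l=2$ gives $\beta\ge-\gamma$, which settles $\gamma\ge0$.

Let $\gamma=-s<0$, so that $m\ge1$, and suppose that $m$ is not an integer. The sign of $V_{l,l}$ is that of $(m-1)\cdots(m-l+1)$, which is negative for $l=\lfloor m\rfloor+2$. Hence $\lfloor m\rfloor+2>d$, and so $m>d-1$.

It remains to exclude $s>1$. Let $\tau$ be the directing vector. By (2.5), the two sides of

$$E\langle x,\tau\rangle^{-\beta}=\Big(\sum_ia_ix_i^{-s}\Big)^m\tag{A.10}$$

have the same Taylor series at $(1,\dots,1)$. Both are real analytic, so they agree on $(0,\infty)^d$. The functions

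$$f(z)=E(\tau_1z+1-\tau_1)^{-\beta},\qquad g(z)=a_1z^{-s}+1-a_1$$

are holomorphic on $\mathbb C\setminus(-\infty,0]$. They satisfy $f'g=mfg'$ on the positive axis, and hence on the whole domain. If $s>1$, then $g$ has a simple zero in this domain, at

$$z_0=\big(a_1/(1-a_1)\big)^{1/s}e^{i\pi/s}.$$

The residue of $f'/f$ at $z_0$ is then $m$. This residue is the order of vanishing of $f$, so $m$ is an integer, a contradiction.

*Sufficiency.* In cases (a) and (b), the array is nonnegative. In case (c), for each $k\le d-1$ we have $V_{k,k}>0$ and $\beta+k\gamma=|\gamma|(m-k)>0$. So (2.4) gives $(H_d)$, and Theorem 4.1(ii) applies. □

PROOF OF COROLLARY 5.1. Let $\mu$ be the image of $\Gamma(m)^{-1}r^{m-1}dr\,P\{\tau\in dt\}$ under $(r,t)\mapsto rt$. By (A.10), its Laplace transform is $(\sum_ia_i/x_i)^m$.

Letting $x_i\to\infty$ for $i\notin J$ restricts $\mu$ to the set where those coordinates vanish. Now differentiate once in each $x_i$, $i\in J$. This shows that the restriction, multiplied by $\prod_{i\in J}t_i$, has Laplace transform

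$$\frac{\Gamma(m+1)}{\Gamma(m-j+1)}\prod_{i\in J}\frac{a_i}{x_i^2}\;\Big(\sum_{i\in J}\frac{a_i}{x_i}\Big)^{m-j}.$$

If $T_i$ is independent of $D_i$ and has density $x_i^2te^{-x_it}$, then $\sqrt{T_i}\,D_i$ is a centred complex Gaussian variable with second absolute moment $1/x_i$. Since $m-j>-1$, it follows that

$$\int\prod_{i\in J}\big(x_i^2t_ie^{-x_it_i}\big)\,E\Big|\sum_{i\in J}\sqrt{a_it_i}\,D_i\Big|^{2(m-j)}dt=\Gamma(m-j+1)\Big(\sum_{i\in J}\frac{a_i}{x_i}\Big)^{m-j}.$$

By uniqueness of Laplace transforms, the density of $\mu$ on $(0,\infty)^J$ is the stated expression divided by $\Gamma(m)$. It is homogeneous of degree $m-j$, and polar coordinates give the result. □
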